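\documentclass[reprint, amsmath, amssymb, aps, prl]{revtex4-2}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}

\begin{document}

\title{Sharp bounds on the tension of planar domain walls between binary associative memories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The tension of a planar wall between two binary memories is studied in a Hebbian network with short-range connections, in the limit of finely varying orthonormal patterns and at any distance from the onset of recall.
It is at most the Hamming distance between the memories times the tension in a single-pattern network.
It is at least the same quantity computed after deleting the negative part of the Fourier transform of the connection kernel.
Both bounds are optimal.
For exponentially decaying kernels and non-degenerate recalled states, the tension is therefore independent of the other stored patterns precisely when the kernel is positive definite.
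Otherwise, suitably chosen memories, although exactly orthogonal, are recalled inside the wall and lower its tension.
They can remove at most one quarter of it, and this fraction is optimal over kernels and activation functions.
For $\tanh$ units and kernels of finite variance, the effect near onset lies beyond all orders of the amplitude expansion.
\end{abstract}

\maketitle

Extended systems with several equivalent patterned states break up into domains, and the walls between these domains control how the systems coarsen and switch~\cite{cross}.
For spatially periodic patterns near onset, such walls are solutions of coupled amplitude equations~\cite{malomed}.

Associative memory networks~\cite{hopfield82, hopfield84} have many equivalent states by design, and with connections that decay with distance they can recall memories in limited regions of space~\cite{roudi}.
Houben~\cite{houben} derived amplitude equations for these networks, argued that their dynamics are universal, and pointed to states in which walls separate different memories.
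A wall between two memories, however, lies in a network that stores many others.
Do these other memories take part in the wall, and how much can they weaken it?

In this letter the largest possible weakening is determined exactly, for planar walls between binary memories in the coarse-grained non-local network.
It is set by the negative part of the Fourier transform of the spatial kernel, a feature that the amplitude equations do not retain.
The other memories can act as a filter that removes this part, and they can do no better.

The closest earlier work is that of Bovier, Gayrard and Picco~\cite{bgp} on the one-dimensional Kac--Hopfield model with independent patterns, where the free energy of a wall is bounded but not determined.
The single-pattern problem is well understood~\cite{cop, ab}.
For local energies, an explicit two-mode wall was found in~\cite{malomed}, and tensions of Hamming type have been built from sums of scalar energies~\cite{bretin}.
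That decomposition is the starting point here.
For non-local interactions it leaves a remainder of either sign, whose effect is the subject of this letter.

The network is that of~\cite{houben} with linear decay,
\begin{equation*}
\frac{\partial u}{\partial t} = -u + \int \Phi(|\mathbf r-\mathbf r'|) \sum_{k=1}^M \mu_k(\mathbf r)\mu_k(\mathbf r')\, g[u(\mathbf r')]\, d\mathbf r',
\end{equation*}
with the coupling strength absorbed in $g$.
The patterns will be taken to vary much faster than $\Phi$, so that every small region contains the same population of units.
These are labelled by $\omega\in[0,1]$, and $\langle\cdot\rangle$ denotes the average over $\omega$.
The patterns $\mu_k(\omega)$ are orthonormal, and $\Pi$ is the orthogonal projection onto their span.
For planar walls only one coordinate $x$ remains.
From here on $\Phi(x)$ is the kernel integrated over any other coordinates: an even probability density with $\int|x|\Phi\,dx<\infty$.

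The activation $g$ is odd and non-decreasing, possibly with jumps, and the activities $s=g(u)$ lie in $[-1,1]$.
Let $I'=g^{-1}$, so that $I$ is even and convex.
It will be assumed that $w(s)=I(s)-s^2/2$ is continuous on $[-1,1]$ and has exactly two global minima $\pm m$, normalised to $w(\pm m)=0$.
Examples are $g(u)=\tanh\beta u$ with $\beta>1$, and binary units $g=\sgn$, for which $w=(1-s^2)/2$.

With overlaps $a_k(x)=\langle\mu_k\, s(x,\cdot)\rangle$, the Lyapunov function~\cite{hopfield84} of the coarse-grained network is
\begin{equation}\label{eq:F}
\begin{split}
\F[s] ={}& \frac14\iint\Phi(x-y)\,|a(x)-a(y)|^2\,dx\,dy\\
&+\int\Big[\langle I(s)\rangle-\tfrac12|a|^2\Big]dx .
\end{split}
\end{equation}
All results concern this functional.

A \emph{binary memory} is a function $\xi(\omega)=\pm1$ in the span of the patterns, and the state $s=m\xi$ has zero energy.
This covers stored orthogonal binary patterns, as well as correlated ones stored with the projection rule~\cite{kanter}.
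A \emph{wall} from $\xi$ to $\eta$ is a profile $s(x,\omega)\in[-1,1]$ that differs by a square-integrable function from the step equal to $m\xi$ for $x<0$ and $m\eta$ for $x>0$.
The \emph{tension} $\Sigma(\xi,\eta)$ is the infimum of $\F$ over these walls.
The Hamming distance $H(\xi,\eta)$ is the fraction of units with $\xi\neq\eta$.

\emph{Wall tension.\textemdash}%
The reference problem has a single scalar profile, with energy
\begin{equation}\label{eq:E}
\begin{split}
\E[s]&=\int w(s)\,dx+\frac14\int\Phi(h)D(h)\,dh\\
&=\int w(s)\,dx+\frac1{4\pi}\int(1-\hat\Phi)\,|\hat s|^2\,dq ,
\end{split}
\end{equation}
where $D(h)=\int[s(x+h)-s(x)]^2dx$.
Hats denote Fourier transforms in $x$, with $\widehat{\sgn}(q)=2/(iq)$.
Write $t_\pm=\max(\pm t,0)$, and let $\E_+$ be the second line of Eq.~(\ref{eq:E}) with $\hat\Phi$ replaced by $\hat\Phi_+$.

Let $\sigma$ and $\sigma_+$ be the infima of $\E$ and $\E_+$ over \emph{scalar walls}, the profiles in $[-1,1]$ with $s-m\sgn\in L^2$.
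Both infima can be taken over compactly supported perturbations of $m\sgn$, because truncating the perturbation lowers $\int w$ and the quadratic terms are continuous in $L^2$.

\textbf{Theorem 1.}
\emph{For any orthonormal patterns and any two binary memories,}
\begin{equation}\label{eq:bounds}
H(\xi,\eta)\,\sigma_+\le\Sigma(\xi,\eta)\le H(\xi,\eta)\,\sigma .
\end{equation}
\emph{The upper bound is an equality if $\hat\Phi\ge0$, or if $\xi$ and $\eta$ span all the patterns.}

\emph{Proof.}
The local term of Eq.~(\ref{eq:F}) equals $\langle w(s)\rangle+\frac12\langle(s-\Pi s)^2\rangle$, so Plancherel's theorem gives
\begin{equation}\label{eq:fourier}
\F=\int\langle w(s)\rangle dx+\frac1{4\pi}\int\big\langle|\hat s|^2-\hat\Phi\,|\Pi\hat s|^2\big\rangle dq .
\end{equation}
Since $\hat\Phi\langle|\Pi\hat s|^2\rangle\le\hat\Phi_+\langle|\hat s|^2\rangle$, it follows that $\F\ge\langle\E_+[s(\cdot,\omega)]\rangle$.
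A unit with $\xi\ne\eta$ follows a scalar wall up to sign and contributes at least $\sigma_+$.
The other units contribute at least zero, which proves the lower bound.

If $s=\Pi s$, then Eq.~(\ref{eq:fourier}) reads $\F=\langle\E[s(\cdot,\omega)]\rangle$.
Taking $s=\frac m2(\xi+\eta)+\frac12(\eta-\xi)\bar s(x)$, with $\bar s$ a scalar wall, gives the upper bound.
If $\hat\Phi\ge0$ the bounds coincide.

If $\xi$ and $\eta$ span the patterns, then $\Pi$ acts by averaging $\eta s$ separately over $\{\xi=\eta\}$ and $\{\xi\ne\eta\}$.
Replacing $s$ by $\Pi s$ preserves $a$ and, by Jensen's inequality, does not increase $\langle I(s)\rangle$.
Hence $\F[s]\ge\F[\Pi s]\ge H\sigma$.~$\square$

Gaussian and exponential kernels have $\hat\Phi>0$.
For these the tension is exactly $H\sigma$, at every gain and for any number of patterns.
Uniform connections within a finite radius give a transform that changes sign.

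\emph{Recruitment of other memories.\textemdash}%
By Theorem~1, a wall between binary patterns $\mu_1$ and $\mu_2$ with energy below $\sigma/2$ must have non-zero overlap with other patterns.
Such recruitment can close the entire gap in Eq.~(\ref{eq:bounds}).

\textbf{Theorem 2.}
\emph{For every $g$ and $\Phi$ as above, the infimum of $\Sigma(\mu_1,\mu_2)$ over finite sets of exactly orthogonal, zero-mean, binary patterns equals $\sigma_+/2$.}

\emph{Proof.}
The idea is to let the units switch at different positions $X(\omega)$.
Put $\zeta=(\mu_2-\mu_1)/2$, fix a scalar wall $\bar s$, and set
\begin{equation*}
s(x,\omega)=\tfrac m2(\mu_1+\mu_2)+\zeta\,\bar s(x-X).
\end{equation*}
For bounded $X$, Eq.~(\ref{eq:fourier}) becomes
\begin{equation}\label{eq:filter}
2\F=\int w(\bar s)\,dx+\frac1{4\pi}\int(1-\theta\hat\Phi)\,|\hat{\bar s}|^2dq ,
\end{equation}
with the filter $\theta(q)=2\langle|\Pi(\zeta e^{-iqX})|^2\rangle\in[0,1]$.
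Patterns will be chosen so that $\theta$ passes only the frequencies with $\hat\Phi>0$.
They are described as random variables, all of which can be realised on $[0,1]$.

Let $\mu_1$ and $\mu_2$ be fair signs and let $X$ be uniform on $[0,L]$, all independent.
Fix $Q>0$ and put $O=\{|q|<Q:\hat\Phi(q)>0\}$.
Let $q_j=\pi j/L$ and $J=\{j\ge1:q_j\in O\}$.
The functions $\varphi_j=2\zeta\cos q_jX$, $j\in J$, are orthonormal, and orthogonal to $1$, $\mu_1$ and $\mu_2$.

Each $\varphi_j$ is now encoded in a block of $n$ binary patterns, with $n\ge4$ even.
Given $(\mu_1,\mu_2,X)$, and independently for each $j$, round $\sqrt{t_jn}\,\varphi_j$ at random to one of the two adjacent even integers, preserving its mean.
Call the result $S_j$, and draw the $n$ signs of the block uniformly among those with sum $S_j$.
The moment $\langle S_j^2\rangle$ is continuous in $t_j$ and lies in $[t_jn,t_jn+1]$.
Hence $t_j\in[1-1/n,1]$ can be chosen such that $\langle S_j^2\rangle=n$.

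Two patterns in the same block then have overlap $(\langle S_j^2\rangle-n)/(n^2-n)=0$.
Each pattern in block $j$ has conditional mean $\sqrt{t_j/n}\,\varphi_j$.
It therefore has zero mean, and is orthogonal to $\mu_1$, to $\mu_2$ and, by conditional independence, to the other blocks.
For this set of patterns
\begin{equation*}
\theta=|c_0|^2+\sum_{j\in J}t_j|c_j|^2 ,
\end{equation*}
where $c_j(q)$ are the coefficients of $e^{-iqX}$ in the orthonormal basis $1,\sqrt2\cos q_1X,\sqrt2\cos q_2X,\dots$

Let $\theta_L$ be this filter with all $t_j=1$.
Then $|\theta-\theta_L|\le(1-|c_0|^2)/n\le\min(1,q^2L^2)/n$.
Since $\min(1,q^2)|\hat{\bar s}|^2$ is integrable, letting $n\to\infty$ replaces $\theta$ by $\theta_L$ in Eq.~(\ref{eq:filter}).

Parseval's identity and direct integration give
\begin{equation*}
\sum_{j\ge0}|c_j|^2=1,\qquad |c_j(q)|\le\frac{2\sqrt2\,|q|}{L\,|q^2-q_j^2|}.
\end{equation*}
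The terms with $q_j$ at least a fixed distance from $|q|$ thus sum to $O(1/L)$.
So, as $L\to\infty$, $\theta_L\hat\Phi\to\hat\Phi_+1_{|q|<Q}$ almost everywhere.
The set $O$ contains a neighbourhood of zero, so the same estimate gives $1-\theta_L\le C\min(1,q^2)$ uniformly in $L\ge1$.
As $|1-\theta_L\hat\Phi|\le(1-\hat\Phi)+(1-\theta_L)$, dominated convergence applies in Eq.~(\ref{eq:filter}).

Finally, letting $Q\to\infty$ gives $2\F\to\E_+[\bar s]$.
Minimising over $\bar s$ and using Theorem~1 completes the proof.~$\square$

In these walls one memory changes gradually into the other over a distance $L$, while each unit switches over a much shorter distance.
The recruited memories tell the units where to switch.

\emph{Size of the effect.\textemdash}%
It remains to compare the two scalar tensions.

\textbf{Theorem 3.}
\emph{(i) Suppose that $\int e^{\lambda|x|}\Phi\,dx<\infty$ and $w(s)\ge c(|s|-m)^2$ for some $\lambda,c>0$.
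Then $\sigma_+=\sigma$ if and only if $\hat\Phi\ge0$.}

\emph{(ii) For all $g$ and $\Phi$, $\sigma_+\ge\frac34\sigma$.
The constant is optimal over activations and kernels on the line.}

\emph{(iii) For binary units, $\sigma=\int|x|\Phi\,dx$ and $\sigma_+\ge(\frac12+\frac1\pi)\sigma$.
The constant is optimal over kernels on the line.}

\emph{Proof.}
The monotone rearrangement of Alberti and Bellettini~\cite{ab} will be used.
Take a compactly supported perturbation of $m\sgn$ and clip it to $[-m,m]$, which increases neither $\int w$ nor any $D(h)$.
For $|t|<m$ define $X_t$ by $\int(1_{s>t}-1_{x>X_t})\,dx=0$.
For $h>0$,
\begin{equation*}
\begin{split}
D(h)&\ge2\iint_{t<t'}\big|\{x:s(x)\le t,\ s(x+h)>t'\}\big|\,dt\,dt'\\
&\ge2\iint_{t<t'}(h+X_t-X_{t'})_+\,dt\,dt',
\end{split}
\end{equation*}
with equality for non-decreasing $s$.
So the non-decreasing profile with the same $X_t$ has the same $\int w$ and no larger $D(h)$.

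(i) Take a non-decreasing minimising sequence for $\E$, translated to change sign at zero.
By Helly's theorem and Fatou's lemma it has a subsequential limit $s$ with $\E[s]\le\sigma$.
The bound on $w$ shows that $s$ is a scalar wall, and hence a minimiser.

Let $v=m-s$.
Comparing $s$ with the profile reset to $m$ beyond a point $R\ge0$ gives
\begin{equation*}
\int_R^\infty v^2dx\le C\int_{-\infty}^Re^{-\lambda(R-x)}v^2dx .
\end{equation*}
Multiply by $\tau e^{\tau R}$, with $0<\tau<\lambda$, and integrate over $0<R<N$.
With $\psi=e^{\tau\min(x,N)}$ this yields
\begin{equation*}
\int_0^\infty(\psi-1)v^2dx\le\frac{C\tau}{\lambda-\tau}\int_{-\infty}^{\infty}\psi v^2dx .
\end{equation*}
The negative half-line contributes at most $4/\tau$ to the last integral.
For small $\tau$ the rest can be absorbed on the left, and letting $N\to\infty$ gives $\int_0^\infty e^{\tau x}v^2dx<\infty$.
The other tail is treated alike.

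Thus $iq\hat s(q)$ is real-analytic.
It equals $2m$ at $q=0$, so its zeros are isolated.
If $\hat\Phi$ is negative anywhere, then
\begin{equation*}
\sigma_+\le\E_+[s]=\sigma-\frac1{4\pi}\int\hat\Phi_-|\hat s|^2dq<\sigma .
\end{equation*}
The converse is immediate.

(ii) By convexity,
\begin{equation}\label{eq:jensen}
1-\hat\Phi_+(q)\ge\int\Phi(h)\,[1-(\cos qh)_+]\,dh .
\end{equation}
The inequality $t_+\le(1+t)^2/4$ bounds the bracket from below by $\frac12(1-\cos qh)+\frac18(1-\cos2qh)$.
Hence
\begin{equation*}
\E_+[s]\ge\int w\,dx+\frac14\int\Phi(h)\big[\tfrac12D(h)+\tfrac18D(2h)\big]dh .
\end{equation*}
The right-hand side does not increase under rearrangement.
For a monotone profile, consecutive increments have the same sign, so $D(2h)\ge2D(h)$.
The right-hand side is therefore at least $\frac34\sigma$.

For optimality, divide $[-1,1]$ into $n$ equal intervals $[s_j,s_{j+1}]$, and on each let $w_n(s)=\frac12(s-s_j)(s_{j+1}-s)$.
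For $0<t<1$, the potential $w=(1-t)w_n+tw_1\ge w_n$ belongs to a staircase activation with $m=1$.
Round $s$ and $s'$ independently to adjacent levels, preserving their means.
The rounded values differ by a multiple of $2/n$, so their mean square difference satisfies
\begin{equation*}
(s-s')^2+2w_n(s)+2w_n(s')\ge\tfrac2n|s-s'| .
\end{equation*}
Together with $\int|s(x+h)-s(x)|dx\ge2|h|$, this gives
\begin{equation}\label{eq:stairs}
\sigma\ge\frac1n\int|h|\Phi(h)\,dh .
\end{equation}

Now evaluate $\E_+$ on the profile with $n$ equal jumps at $x=0,2,\dots,2n-2$.
Let $t\to0$, and let $\Phi$ concentrate at $\pm1$ with support in $[-2,2]$.
By dominated convergence and Eq.~(\ref{eq:stairs}), the limiting ratio $\sigma_+/\sigma$ is at most
\begin{equation}\label{eq:fejer}
\frac1\pi\int G(q)\,\frac{\sin^2nq}{n\sin^2q}\,dq,\quad G(q)=\frac{1-(\cos q)_+}{q^2}.
\end{equation}
By Fej\'er's theorem, as $n\to\infty$ this tends to $\sum_{j\in\mathbb Z}G(\pi j)=\frac12+\sum_{j\ \mathrm{odd}}(\pi j)^{-2}=\frac34$.

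(iii) For $n=1$, the profile $\sgn x$ gives equality in Eq.~(\ref{eq:stairs}).
By Eq.~(\ref{eq:jensen}) and scaling, it suffices for the lower bound to show that the energy with multiplier $1-(\cos q)_+$ is at least $\frac12+\frac1\pi$.

Write this multiplier as $(1-\cos q)K(q)$, where $K=1/[1+(\cos q)_-]$ lies in $[\frac12,1]$.
Let $K_j$ be the Fourier coefficients of $K$, so that $K_0=\frac12+\frac1\pi$.
With $s_i=s(x+i)$ and $v_i=s_{i+1}-s_i$, the energy is the average over $x\in[0,1]$ of
\begin{equation*}
\frac14\sum_{i,j}K_{i-j}v_iv_j+\frac12\sum_i(1-s_i^2).
\end{equation*}
Since $K\le1$, this is concave in each $s_i$, so only sequences $s_i=\pm1$ need be considered.
These have an odd number $N$ of jumps.
The energy is $K_0$ for $N=1$, and otherwise is at least $N/2>K_0$ because $K\ge\frac12$.
Optimality follows from Eq.~(\ref{eq:fejer}) with $n=1$, which is the single-jump energy $K_0$.~$\square$

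\emph{Walls near onset.\textemdash}%
For finely varying orthonormal patterns, the potential of the amplitude equations of~\cite{houben} is, after rescaling, $\int\langle\frac12(\partial_xU)^2+\frac14(1-U^2)^2\rangle dx$ with $U=\sum_kA_k\mu_k$.
This is an average of scalar energies, so these equations give a tension proportional to $H$ whatever else is stored.
No finite order of the expansion corrects this.

\textbf{Theorem 4.}
\emph{Let $g(u)=\tanh\beta u$ with $\beta=1+\varepsilon^2$, and let $\int x^2\Phi\,dx<\infty$.
There are $c,C>0$, depending only on $\Phi$, such that $\sigma-\sigma_+\le Ce^{-c/\varepsilon}$ for small $\varepsilon$.}

\emph{Proof.}
The high frequencies will be eliminated by a Lyapunov--Schmidt reduction.
Up to a constant,
\begin{equation}\label{eq:series}
\beta I(s)=\sum_{j\ge1}\frac{s^{2j}}{2j(2j-1)} .
\end{equation}
Hence $m=O(\varepsilon)$, $w\ge c(s^2-m^2)^2$ and $w''\ge-\varepsilon^2$.
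Also $w''(z)=O(\varepsilon^2)$ for complex $z=O(\varepsilon)$, and $1-\hat\Phi_+\ge c\min(1,q^2)$.
A linear ramp of width $1/\varepsilon$ shows that $\sigma\le C\varepsilon^3$, so only scalar walls with $\E_+[s]\le C\varepsilon^3$ matter.

Fix a large $\Lambda$, of which the constants below are independent, and take $\Lambda\varepsilon$ small.
Let $\ell$ be the result of removing from $s$ all frequencies $|q|>\Lambda\varepsilon$.
In the $L^2$ norm, $\|\ell'\|^2\le C\varepsilon^3$ and $\|s-\ell\|^2\le C\varepsilon$.
On any interval of length $1/\varepsilon$, the bound on $\int w$ shows that $s^2$, and hence $\ell^2$, has mean $O(\varepsilon^2)$, while $\ell$ varies by $O(\varepsilon)$.
Thus $|\ell|\le C\varepsilon$ on the real line.

This bound extends to the strip $|\mathrm{Im}\,x|<\rho=1/(\Lambda\varepsilon)$.
Indeed $\ell'$ is band-limited, so there $|\ell'|\le C\Lambda^{1/2}\varepsilon^2$ and $\|\ell'(\cdot+iy)\|\le C\varepsilon^{3/2}$.

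Let $B$ be the set of real $r\in L^2$ with frequencies $|q|\ge\Lambda\varepsilon$ that are analytic in the strip and satisfy $\|r'(\cdot+iy)\|\le\varepsilon^{3/2}$ for $|y|<\rho$.
This set is closed in $L^2$, and its elements obey $|r|\le\varepsilon$ in the strip.
Define $T$ by
\begin{equation*}
\widehat{Tr}=-\frac{1_{|q|>\Lambda\varepsilon}}{1-\hat\Phi_+}\,\widehat{w'(\ell+r)} .
\end{equation*}
The multiplier is at most $C/(\Lambda\varepsilon)^2$, and $|w''(\ell+r)|\le C\varepsilon^2$ in the strip.
So $\|(Tr)'(\cdot+iy)\|\le C\Lambda^{-2}\varepsilon^{3/2}$, and $T$ has Lipschitz constant $C\Lambda^{-2}$ in $L^2$.
For large $\Lambda$ it has a fixed point $r\in B$.

At the scalar wall $s^*=\ell+r$, the first variation of $\E_+$ vanishes in all directions with frequencies $|q|>\Lambda\varepsilon$, including $s-s^*$.
Therefore
\begin{equation*}
\E_+[s]\ge\E_+[s^*]+\tfrac12(c\Lambda^2-1)\varepsilon^2\|s-s^*\|^2\ge\E_+[s^*].
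\end{equation*}
Choose $q_*>0$ with $\hat\Phi>0$ on $[-q_*,q_*]$.
For $\Lambda\varepsilon<q_*$, the bound defining $B$ gives
\begin{equation*}
\E[s^*]-\E_+[s^*]=\frac1{4\pi}\int\hat\Phi_-|\hat r|^2dq\le Ce^{-2\rho q_*}.
\end{equation*}
Hence $\sigma\le\E_+[s]+Ce^{-2q_*/(\Lambda\varepsilon)}$, and minimising over $s$ proves the claim.~$\square$

\emph{Independent patterns.\textemdash}%
The patterns of Theorem~2 are orthogonal but not independent.
In the Kac--Hopfield model they are independent fair signs, and Theorem~1 gives the exact tensions for every positive definite kernel: $\sigma/2$ between different patterns, and $\sigma$ between a pattern and its negative.
Independence restricts recruitment further, but does not prevent it.

\textbf{Theorem 5.}
\emph{Let the $\mu_k$ be independent fair signs.}

\emph{(i) If $\hat\Phi>0$ almost everywhere, every wall of minimal energy from $\mu_1$ to $\mu_2$ has $a_k=0$ for all $k\ge3$.}

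\emph{(ii) If $g(u)=\tanh\beta u$ and $1<\beta\le\sqrt3\artanh(1/\sqrt3)\approx1.14$, then $\Sigma=H\sigma$ between any two of the $\pm\mu_k$, for every kernel and every $M$.}

\emph{(iii) For binary units, $M\ge5$, and any $\Phi(x)$ that vanishes in a neighbourhood of zero, $\Sigma(\mu_1,\mu_2)<\sigma/2$.}

\emph{Proof.}
(i) Equality in the lower bound of Theorem~1 forces $s=\Pi s=\sum_ka_k\mu_k$.
It also forces $\E[s(\cdot,\omega)]=0$, and hence $s=m\mu_1$, on $\{\mu_1=\mu_2\}$.
On this set $\mu_1,\mu_3,\dots,\mu_M$ are linearly independent, so $a_k=0$ for $k\ge3$.

(ii) The hypothesis means that $m^2\le1/3$.
At points where $|a|>m$, replace $s$ by $ts$ with $t=m/|a|$.
This projects $a$ onto a ball and so does not increase the non-local term of Eq.~(\ref{eq:F}).
It does not increase the local term either: by Eq.~(\ref{eq:series}) and $\langle s^{2j}\rangle\ge|a|^{2j}$,
\begin{equation*}
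\langle I(s)-I(ts)\rangle\ge I(|a|)-I(m)\ge\tfrac12(|a|^2-m^2).
\end{equation*}
So assume $|a|\le m$, and by symmetry let the wall start from $\mu_1$.

Put $b=(\sum_{k\ge2}a_k^2)^{1/2}$ and $p_\pm=a_1\pm b$, and define $y,z$ by $y\pm z=\artanh p_\pm$.
Then
\begin{equation*}
|\tanh2y|=\frac{2|a_1|}{1+a_1^2-b^2}\le\frac{2|a_1|}{\frac23+2a_1^2}\le\frac{\sqrt3}2 ,
\end{equation*}
so $\kappa=\cosh2y\le2$.
The function $\phi(v)=\frac12\sum_\pm\ln\cosh(y\pm\sqrt v)$ satisfies $1/\phi'(v)=\tau(\kappa+\cosh\tau)/\sinh\tau$, with $\tau=2\sqrt v$.
The ratios of the Taylor coefficients of this numerator and denominator are $1+\kappa,3,5,\dots$
They are non-decreasing, so the quotient is non-decreasing~\cite{bk} and $\phi$ is concave.

Let $Y=\sum_{k\ge2}a_k\mu_k/b$, or $Y=\mu_2$ if $b=0$.
This variable has unit variance and is independent of $\mu_1$.
Up to a constant, $\beta I$ is the Legendre transform of $\ln\cosh$.
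Young's inequality with the field $y\mu_1+zY$, followed by Jensen's inequality, gives, with that constant omitted,
\begin{equation*}
\begin{split}
\beta\langle I(s)\rangle&\ge ya_1+zb-\langle\phi(z^2Y^2)\rangle\\
&\ge ya_1+zb-\phi(z^2)=\tfrac\beta2[I(p_+)+I(p_-)].
\end{split}
\end{equation*}
The map $a\mapsto(a_1,b)$ preserves norms and does not increase distances, so $\F\ge\frac12(\E[p_+]+\E[p_-])$.
If the wall ends in $\pm\mu_k$ with $k\ne1$, then $p_-$ runs from $m$ to $-m$.
If it ends in $-\mu_1$, both $p_\pm$ do.
In either case $\F\ge H\sigma$.

(iii) In Eq.~(\ref{eq:filter}) take $\bar s=\sgn$.
Let $X=\pm R$ when $\mu_3=\mu_4=\mu_5=\pm\mu_1$, and $X=0$ otherwise.
The span of $\mu_1$ and $\mu_2$ contributes $(3+\cos qR)^2/16$ to $\theta$.
Each of $\mu_3,\mu_4,\mu_5$ contributes $\sin^2(qR)/32$, and the other patterns contribute nothing.
Thus
\begin{equation*}
\theta=\tfrac{41}{64}+\tfrac38\cos qR-\tfrac1{64}\cos2qR .
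\end{equation*}
Using $\int(1-\cos qR\cos qh)\,q^{-2}dq=\pi\max(R,|h|)$,
\begin{equation*}
2\F=\sigma+\int\Phi(h)\Big[\tfrac38(R-|h|)_+-\tfrac1{64}(2R-|h|)_+\Big]dh .
\end{equation*}
If $R$ is the distance from zero to the support of $\Phi$, the integral is negative.~$\square$

\emph{Conclusions.\textemdash}%
In the coarse-grained network with a positive definite kernel, the tension of a planar wall between binary memories is proportional to their Hamming distance and is unaffected by the other stored patterns.
For a general kernel, the largest weakening that other orthogonal memories can cause equals the effect of deleting the negative part of its Fourier transform.
It never exceeds one quarter of the tension, or a fraction $\frac12-\frac1\pi$ for binary units.

For $\tanh$ units and exponentially decaying kernels, the universality proposed in~\cite{houben} thus holds for these tensions to all orders near onset.
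It holds exactly, for all sets of orthonormal patterns, only if the kernel is positive definite.

The exact tension is not determined here for independent patterns at large gain when $\hat\Phi$ changes sign, which includes uniform connections of finite range.
In that case the results place it between $H\sigma_+$ and $H\sigma$.

\end{document}
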